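# Spurious Factors in Target PCA: The Scree Plot under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-PCA extracts $k$ factors from a second-moment matrix whose entries are averaged over different time windows. This paper asks what follows the $k$ leading eigenvalues. Under staggered adoption, even one i.i.d. factor generates a diverging number of spurious factors. We derive the joint limit distribution of the largest spurious eigenvalues and a power law for the later ones: the $j$-th is asymptotic to $\rho/j$, with $\rho$ explicit. If all dimensions are of order $T$, then $\rho$ is of order $\sqrt T$, although these eigenvalues are bounded with complete data. In a noiseless one-factor model the exponent becomes $3/2$, and the crossover is given by the density of states of the white-noise Schrödinger operator. A weak factor of strength $\theta\ll\rho$ appears near position $\rho/\theta$ in the scree plot instead of position $k+1$. This changes how the target weight should be chosen.

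## 1 Introduction

Factor models for large panels are usually selected by inspecting eigenvalues. With complete data, an eigenvalue far above the noise level is evidence of a factor. When data are missing, a convenient approach estimates each second moment from the periods in which both series are observed. Xiong and Pelger (2023) develop inference for this approach. Duan, Pelger and Xiong (2023), henceforth DPX, combine it with an auxiliary panel and a target weight $\gamma$ to obtain target-PCA.

This theory concerns the $k$ leading eigenvectors, with $k$ known. DPX suggest that estimators of $k$ should carry over, and that weak factors in the auxiliary panel should be easy to accommodate. Both suggestions depend on the rest of the spectrum. We determine it, down to the noise level, for staggered adoption, the leading pattern in causal panel analysis.

We make four contributions. First, we show that the next eigenvalues are of order $N_x/\sqrt T$ and converge, after scaling, to the spectrum of an explicit random operator. They dominate the noise when $\sqrt T/N_y\to0$, which is the condition DPX impose for asymptotic normality. Second, we prove a power law for the scree plot with its exact constant. Third, we locate weak factors in this plot. With dimensions of order $T$ and the usual weight, the strength needed for recovery rises from order $1$ to order $\sqrt T$. Fourth, for patterns with finitely many groups, we show that unbiased reweighting of periods removes the spurious factors only by discarding the unbalanced periods.

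The closest results are those of Xiong and Pelger (2023) and DPX. Their consistency arguments bound the remaining eigenvalues by $O_p(N_x/\sqrt{N_y\wedge T})$. The same bound holds with complete data, where it is far from attained, so it does not reveal whether spurious factors exist. That pairwise estimation can produce negative eigenvalues is classical (Little and Rubin, 2002). Jurczak and Rohde (2017) and Zeng, Zeng and Zhu (2026) study spectra when entries are missing independently. The effect studied here comes from combining pervasive factors with long common runs of missing entries.

Our work also relates to Onatski and Wang (2021), who show that integrated series produce spurious factors governed by the spectrum of Brownian motion. Our data are i.i.d. over time, and the Brownian motion is created by the estimator. Onatski (2012) and Bai and Ng (2023) provide the complete-data benchmark for weak factors.

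The proofs use piecewise-constant approximation and bracketing, in the tradition of Birman and Solomyak (1977). Locally, the eigenvalue problem becomes an indefinite string $-\phi''=z\omega\phi+z^2\upsilon\phi$ of the kind studied by Eckhardt and Kostenko (2016), with $\omega$ a white noise. We count its eigenvalues with a formula of Frisch and Lloyd (1960) and Halperin (1965), proved by Fukushima and Nakao (1977). The underlying $2/3$ scaling is familiar from the Anderson model (Derrida and Gardner, 1984).

Section 2 sets up the model, and Section 3 illustrates the mechanism. Section 4 states the assumptions and Section 5 the main results. Section 6 treats other patterns and weights, and Section 7 concludes. All proofs are in the Appendix.

## 2 Model Setup

### 2.1 Model and Observation Pattern

An auxiliary panel and a target panel follow
$$X=F\Lambda_x^\top+e_x\in\mathbb R^{T\times N_x},\qquad Y=F\Lambda_y^\top+e_y\in\mathbb R^{T\times N_y},$$
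with $k$ factors and error variances $\sigma_x^2$ and $\sigma_y^2$. We index the units of both panels by $i$ and write $\lambda_i$ for their loadings.

Fix $\tau_0\in(0,1)$. Unit $i$ has an adoption date $\tau_i\in[\tau_0,1]$ and is observed for $t\le T_i=\lceil T\tau_i\rceil$. Put $W_{ti}=1\{t\le T_i\}$. Auxiliary units and never-treated target units have $\tau_i=1$.

### 2.2 Estimator

Let $\gamma_i=1$ for auxiliary units and $\gamma_i=\gamma>0$ for target units. The weighted data are $Z_{ti}=F_t^\top\ell_i+\varepsilon_{ti}$, where $\ell_i=\sqrt{\gamma_i}\lambda_i$ and $\varepsilon_{ti}=\sqrt{\gamma_i}e_{ti}$. Let $\Lambda$ have rows $\ell_i^\top$, and let $v_i=\operatorname{Var}\varepsilon_{ti}$. Target-PCA uses the eigenvectors of
$$\tilde\Sigma_{ij}=\frac1{T_i\wedge T_j}\sum_{t\le T_i\wedge T_j}Z_{ti}Z_{tj}.$$
Taking $N_x=0$ and $\sigma_x=0$ gives the estimator of Xiong and Pelger (2023).

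### 2.3 Main Objective and Key Challenge

For symmetric $A$, let $\mu_j^+(A)$ be its $j$-th largest positive eigenvalue, or zero if there is none. Put $\mu_j^-(A)=\mu_j^+(-A)$ and $n_\pm(x;A)=\#\{j:\mu_j^\pm(A)>x\}$. When $A$ is omitted, it is $\tilde\Sigma$. We write $x\ll y$ for $x=o(y)$.

Normalize $\mathbb EF_tF_t^\top=I_k$. Let $\xi_t=F_tF_t^\top-I_k$. Let $\bar\xi(t)$ and $b_j(t)$ be the averages of $\xi_s$ and $F_s\varepsilon_{sj}$ over $s\le t$. Then
$$\tilde\Sigma=\Lambda\Lambda^\top+G+R,\qquad G=M+S+S^\top,\tag{1}$$
where
$$M_{ij}=\ell_i^\top\bar\xi(T_i\wedge T_j)\ell_j,\qquad S_{ij}=\ell_i^\top b_j(T_i\wedge T_j),$$
and $R$ is the estimator applied to the errors alone.

With complete data, $G$ vanishes after projection off the columns of $\Lambda$. With unequal windows it does not, and its rank can be large. Our objective is to find its spectrum. The relevant scales are
$$a=\gamma N_y,\qquad V=N_x\sigma_x^2+a\sigma_y^2,\qquad \eta=\sigma_x^2+\gamma\sigma_y^2+V/T.$$
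We call $\eta$ the noise level, because $\|R\|=O_p(\eta)$ and, with complete data, $\mu_{k+1}^+=O_p(\eta)$.

## 3 Two Sources of Spurious Factors

Consider one factor and a block-missing pattern, so that $\tau\in\{\tau_0,1\}$ for a target unit $(\lambda,\tau)$. Let $\gamma=rN_x/N_y$ and $\Lambda_x^\top\Lambda_x/N_x\to\Sigma_x$. Put
$$m_0=r\,\mathbb E[\lambda^2;\tau=\tau_0],\qquad m_1=\Sigma_x+r\,\mathbb E[\lambda^2;\tau=1],\qquad \bar m=\frac{m_0m_1}{m_0+m_1},$$
and let $\bar v=\sigma_x^2+r\sigma_y^2\mathbb P(\tau=1)$ and $\kappa=\operatorname{Var}(F_t^2)$.

**Proposition 1.** *In this example, under the conditions of Theorem 1 below, $\sqrt T\mu_2^+/N_x$ and $\sqrt T\mu_1^-/N_x$ converge jointly in distribution to the two values*
$$\tfrac12\sqrt{1/\tau_0-1}\,\Big(\sqrt{\kappa\bar m^2\zeta^2+4\bar m\bar v}\ \pm\ \sqrt\kappa\,\bar m\zeta\Big),\qquad \zeta\sim N(0,1).$$

The formula separates two sources. The term in $\kappa$ arises because the factor has different sample variances in the short and the long window.

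The term in $\bar v$ arises from the sample covariance $b_j$ between the factor and the errors of unit $j$. With one window, this merely moves the apparent loading to $\ell_j+b_j$. With two windows, a fully observed unit has two apparent loadings, and a rank-one matrix cannot fit both. Under staggered adoption, this conflict recurs at every adoption date.

## 4 Assumptions

Limits are taken as $T,N_y\to\infty$, with $N_y=O(N_x)$ or $N_x=0$. Unless stated otherwise, $\gamma,\sigma_x,\sigma_y$ may depend on $T$.

**Assumption 1 (Factor model).**

1. The $F_t$ are i.i.d. with mean zero, covariance $I_k$ and finite fourth moments.
2. The errors are $\sigma_x$ or $\sigma_y$ times i.i.d. variables with mean zero, variance one and finite fourth moment.
3. The target pairs $(\lambda_i,\tau_i)$ are i.i.d. The auxiliary loadings are deterministic. All loadings are uniformly bounded.
4. The three random arrays are independent, and their underlying laws do not depend on $T$.

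**Assumption 2 (Staggered adoption).** On $[\tau_0,1)$ the date $\tau$ has a bounded density, and $\mathbb E[\lambda\lambda^\top;\tau\in ds]=m(s)\,ds$. The matrix function $m$ is continuous on $[\tau_0,1]$ and not identically zero.

Adoption may depend on the loadings, and $\tau$ may have an atom at $1$. The staggered design in Table 1 of DPX has density one on $[\tau_0,1)$.

Some results use the regime of DPX's inferential theory.

**Assumption 3 (Standard weight).** The error variances are fixed, $\gamma=rN_x/N_y$ with $r>0$, and $\sqrt T/N_y\to0$. Moreover, $\Lambda_x^\top\Lambda_x/N_x\to\Sigma_x$, and $\Sigma_x+r\mathbb E\lambda\lambda^\top$ is positive definite.

## 5 Spectral Theory

### 5.1 The Leading Spurious Eigenvalues

Let $\mathbb B$ be a Brownian motion in symmetric $k\times k$ matrices such that $\mathbb B(1)$ has the covariance of $\xi_t$. Put
$$U(s)=\int_{\tau_0}^s\frac{d\mathbb B(u)}u,\qquad v(s)=\sigma_x^2+r\sigma_y^2\,\mathbb P(\tau>s).$$
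Define the measure $\mathsf p=r\operatorname{Law}(\lambda,\tau)+N(0,\Sigma_x)\otimes\delta_1$. On $L^2(\mathsf p)$, let $\mathcal P$ project off the $k$ coordinates of $\lambda$, and let $\mathcal K$ have kernel $\lambda^\top U(\tau\wedge\tau')\lambda'$. For $\chi\in L^2([\tau_0,1];\mathbb R^k)$ set
$$(\mathcal J\chi)(\lambda,\tau)=\lambda^\top\int_{\tau_0}^\tau\frac{\sqrt{v(s)}}s\chi(s)\,ds,\qquad 
\mathcal A=\begin{pmatrix}\mathcal{PKP}&\mathcal{PJ}\\ \mathcal J^*\mathcal P&0\end{pmatrix}.$$

**Theorem 1.** *Under Assumptions 1 and 3, for every fixed $J$,*
$$\frac{\sqrt T}{N_x}\big(\mu_{k+j}^+,\ \mu_j^-\big)_{j\le J}\ \xrightarrow{d}\ \big(\mu_j^+(\mathcal A),\ \mu_j^-(\mathcal A)\big)_{j\le J}.$$
*If Assumption 2 also holds and $\sigma_x>0$, then almost surely $\mu_j^\pm(\mathcal A)>0$ for all $j$.*

### 5.2 A Power Law for the Scree Plot

The leading spurious eigenvalues are in general random. Further down, the plot becomes deterministic. Put $V(s)=N_x\sigma_x^2+a\sigma_y^2\mathbb P(\tau>s)$ and
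$$\rho=\frac1\pi\sqrt{\frac aT}\int_{\tau_0}^1\frac{\sqrt{V(s)}}s\operatorname{tr}\big(m(s)^{1/2}\big)\,ds.\tag{2}$$
Since $V\mathbb P(\tau>s)\le V(s)\le V$, Assumption 2 gives $\rho\asymp\sqrt{aV/T}$.

For $\alpha,\beta\ge0$ define
$$\Phi(\alpha,\beta)=\Big(\sqrt{2\pi}\int_0^\infty u^{-1/2}e^{-2\alpha u-\beta^2u^3/6}\,du\Big)^{-1}.$$
This function is continuous and increasing in each argument, and $\Phi(h^2\alpha,h^3\beta)=h\Phi(\alpha,\beta)$. On the axes,
$$\Phi(\alpha,0)=\frac{\sqrt\alpha}\pi,\qquad \Phi(0,\beta)=c_0\beta^{1/3},\qquad c_0=\frac{3}{\sqrt{2\pi}\,6^{1/6}\,\Gamma(1/6)}\approx0.1595.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\sigma_y$ is bounded away from zero, then for every sequence $1\ll j\ll N_y\wedge T$,*
$$\mu_j^\pm=(1+o_p(1))\,\frac\rho j+O_p(\eta).$$

2. *Let $k=1$ and $\kappa>0$, with arbitrary error variances. Put*
$$\mathcal N(x)=\int_{\tau_0}^1\Phi\Big(\frac{aV(s)m(s)}{Ts^2x^2},\ \frac{\kappa a^2m(s)^2}{Ts^2x^2}\Big)ds.\tag{3}$$
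*If $x\gg\eta$ and $1\ll\mathcal N(x)\ll N_y\wedge T$, then $n_\pm(x)/\mathcal N(x)\to1$ in probability.*

3. *If $k=1$, $\kappa>0$ and $\sigma_x=\sigma_y=0$, then for $1\ll j\ll N_y\wedge T$,*
$$\mu_j^\pm=(1+o_p(1))\;a\sqrt{\frac\kappa T}\,\Big(\frac{c_0}j\int_{\tau_0}^1\Big(\frac{m(s)}s\Big)^{2/3}ds\Big)^{3/2}.$$

The two sources in Section 3 thus have different exponents, and (3) interpolates between them. The auxiliary loadings do not appear in (2). At a given weight, the auxiliary panel affects the power law only through its errors, and these increase $\rho$ even though that panel is fully observed.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\sigma_y>0$. Then $\rho\asymp N_x/\sqrt T$ and $\eta\asymp N_x/(N_y\wedge T)$. If $\eta\ll x\ll\rho$, then*
$$n_\pm(x)=(1+o_p(1))\,\rho/x,$$
*whereas complete data would give $n_+(x)=k$ with probability tending to one. If $\rho\ll x\ll N_x$, then $\mathbb P(n_+(x)=k)\to1$.*

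For example, let all dimensions be of order $T$. A threshold of order $\log T$, the scale of the penalties of Bai and Ng (2002), selects a number of factors of order $\sqrt T/\log T$. The negative eigenvalues follow the same power law, so they provide a diagnostic.

### 5.3 Weak Factors and Selection of the Target Weight

Let $N_x\asymp N_y\asymp T$, and fix $\sigma_x,\sigma_y>0$. As in Section 3.1 of DPX, let the target's strong factors be absent from $X$: $\Lambda_x=0$ and $\mathbb E\lambda\lambda^\top$ is positive definite.

Add one further factor $F_t^0$, which is i.i.d. with mean zero, variance one and finite fourth moment. Its loadings have arbitrary deterministic absolute values and independent fair signs. The factor and the signs are independent of each other and of everything else. Let $\theta_x$ and $\theta_y$ be the sums of its squared loadings in the two panels. Its weighted loading vector $\psi$ then has strength
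$$\theta=\|\psi\|^2=\theta_x+\gamma\theta_y.$$
Let $\Pi_J$ project onto the $J$ leading eigenvectors of $\tilde\Sigma$. We say the loadings are *recovered* if $\Pi_{k+1}$ differs by $o_p(1)$ in norm from the projection onto the span of $[\Lambda,\psi]$.

**Theorem 3.** *In this setting, suppose Assumption 1 holds and $1+\gamma\ll\theta=O(a)$.*

1. *With complete data, the loadings are recovered.*
2. *Under Assumption 2, if $\theta\gg\rho$, the loadings are recovered.*
3. *Under Assumption 2, if $\theta\ll\rho$, then for every $\epsilon\in(0,1)$,*
$$\frac{\|\Pi_J\psi\|^2}{\|\psi\|^2}\ \xrightarrow{p}\ \begin{cases}0,&J\le(1-\epsilon)\rho/\theta,\\ 1,&J\ge(1+\epsilon)\rho/\theta.\end{cases}$$

In the last case, no fixed number of extra factors captures the weak one. Because $\rho\asymp\sqrt{T\gamma(1+\gamma)}$, the target weight has a further effect beyond the consistency and efficiency effects of DPX.

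**Corollary 2.** *In this setting, suppose Assumptions 1 and 2 hold and $1\ll\theta_x+\theta_y=O(T)$.*

1. *The standard weight $\gamma\asymp N_x/N_y$ recovers the loadings if $\theta_x+\theta_y\gg\sqrt T$, and fails if $\theta_x+\theta_y\ll\sqrt T$.*
2. *If $\theta_x\to\infty$, the weight $\gamma\asymp\theta_x/N_y$ recovers them.*
3. *If $\theta_x=0$ and $\theta_y\ll\sqrt T$, every weight that keeps the weak factor above the noise level, $\theta\gg\eta$, fails.*

The weight should therefore reflect the strength $\theta_x$ of the auxiliary panel in place of its size $N_x$. The two rules agree when the factor is strong in $X$, as DPX assume, so their theorems are not contradicted.

The failures are due to the estimator. By Theorem 3.1, PCA on the first $\lceil\tau_0T\rceil$ periods alone succeeds in these cases.

## 6 Extension: Other Patterns and Other Weights

One might hope to remove the spurious factors by weighting periods differently. Keep the factors, errors and rates of Assumptions 1 and 3. Take $k=1$, positive error variances and bounded deterministic loadings.

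Split the units into finitely many groups $c$, each with $\sum_{i\in c}\ell_i^2\asymp N_x$ and its own deterministic set of observed periods. This covers block-missing and mixed-frequency patterns. For $i\in c$ and $j\in d$ consider
$$\hat\Sigma_{ij}=\sum_t\omega_t^{cd}Z_{ti}Z_{tj}.$$
The deterministic vectors $\omega^{cd}=\omega^{dc}$ sum to one, have entries $O(1/T)$, and vanish in periods when either group is unobserved. Put $\delta_T=\sqrt T\max\|\omega^{cd}-\omega^{c'd'}\|$, with the maximum over all groups.

**Proposition 2.** *If $\delta_T\to0$, then $\mu_2^+(\hat\Sigma)$ and $\mu_1^-(\hat\Sigma)$ are $o_p(N_x/\sqrt T)$. If $\liminf\delta_T>0$, both are of exact order $N_x/\sqrt T$ in probability.*

For every group $e$ we have $\|\omega^{cd}-\omega^{ee}\|_1\le\delta_T$. Hence the first case puts vanishing total weight on periods in which any group is missing.

## 7 Conclusion

Under staggered adoption, the scree plot of target-PCA has a long spurious section between the strong factors and the noise. This section follows an explicit power law, inflates threshold estimates of the number of factors, and determines where weak factors appear.

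The results are asymptotic and assume independence over time. They do not describe eigenvalues at the noise level or the boundary case $\theta\asymp\rho$. The crossover formula is proved for one factor.

## Appendix: Proofs

Constants $C$ do not depend on $T$ or on the auxiliary parameters $q,K,\epsilon$. We call the pairs $(\lambda_i,\tau_i)$ the *types*. The symbol $\|\cdot\|_F$ denotes the Frobenius or Hilbert–Schmidt norm.

### A.1 Preliminaries

**Lemma 1.** *Both $\|R\|$ and $\|\varepsilon\|^2/T$ are $O_p(\eta)$.*

*Proof.* For a matrix with independent centered entries, Latała (2005) proves
$$\mathbb E\|A\|\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$
Apply this to each panel, conditionally on the types. It shows that $\varepsilon$ and $\mathcal E=W\odot\varepsilon$ have squared norm $O_p(T\eta)$.

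With $T_0=\lceil T\tau_0\rceil$ we have $R=\mathcal E^\top\mathcal E/T_0-\Psi\odot\mathcal E^\top\mathcal E$, where
$$\Psi_{ij}=\sum_{t>T_0}\Big(\frac1{t-1}-\frac1t\Big)W_{ti}W_{tj}.$$
The matrix $\Psi$ is positive semidefinite with diagonal at most $1/T_0$. By the Schur product theorem, both terms of the difference lie between $0$ and $\|\mathcal E\|^2I/T_0$. ∎

**Lemma 2.** *Let $A,A'$ be symmetric matrices. Parts 1 and 2 also hold for Hilbert–Schmidt operators.*

1. *For $y,\epsilon>0$, we have $n_\pm(y+\epsilon;A+A')\le n_\pm(y;A)+n_\pm(\epsilon;A')$ and $n_\pm(\epsilon;A')\le\|A'\|_F^2/\epsilon^2$. If two quadratic forms agree on a subspace of codimension $d$, their counts differ by at most $d$.*
2. *For symmetric $D$, the nonzero eigenvalues of $LDL^\top+LB^\top+BL^\top$ are those of $\Gamma^{1/2}\mathcal D\Gamma^{1/2}$, where*
$$\Gamma=[L,B]^\top[L,B],\qquad\mathcal D=\begin{pmatrix}D&I\\I&0\end{pmatrix}.$$
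3. *Suppose $A$ has rank $k$ and its nonzero eigenvalues are at least $\vartheta\ge6\|A'\|$. Let $P$ project onto its kernel. Then $\mu^+_{k+j}(A+A')$ and $\mu_j^-(A+A')$ are within $2\|A'\|^2/\vartheta$ of $\mu_j^+(PA'P)$ and $\mu_j^-(PA'P)$, respectively.*

*Proof.* Part 1 follows from the min–max principle, and part 2 from the polar decomposition of $[L,B]$.

For part 3, put $Q=I-P$. The inequality $2uv\le u^2+v^2$, applied to the off-diagonal blocks, places $A+A'$ between the two block-diagonal matrices
$$\big(A+QA'Q\pm\tfrac\vartheta2Q\big)\oplus\big(PA'P\pm2\|A'\|^2\vartheta^{-1}P\big).$$
In each, the $k$ eigenvalues of the first block are positive and dominate those of the second. ∎

For running means of centered i.i.d. vectors $\zeta_t$,
$$\operatorname{Cov}(\bar\zeta(t),\bar\zeta(t'))=\operatorname{Var}(\zeta_1)/(t\vee t').\tag{4}$$
Thus increments over disjoint intervals are uncorrelated, and the increment from $t$ to $t'>t$ has covariance $(1/t-1/t')\operatorname{Var}(\zeta_1)$. For fixed error variances, (4) also gives
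$$\mathbb E[G_{ij}^2\mid\text{types}]\le C\gamma_i\gamma_j/T.\tag{5}$$

### A.2 Proof of Theorem 1 and Proposition 1

*Step 1: Projection.* Since $\sum_i\gamma_i=(1+r)N_x$, (5) gives $\|G\|=O_p(N_x/\sqrt T)$. Assumption 3 gives $\eta\ll N_x/\sqrt T$. It also implies that $\Lambda^\top\Lambda/N_x$ converges in probability to a positive definite matrix. By Lemmas 1 and 2.3, it suffices to study $\sqrt T\,PGP/N_x$, where $P$ projects off the columns of $\Lambda$.

*Step 2: Rounding.* Fix $q$, and put $s_c=\tau_0+c(1-\tau_0)/q$ and $t_c=\lceil Ts_c\rceil$ for $0\le c\le q$. Form $G^{(q)}$ by rounding every $\tau_i$ down to this grid. By (4),
$$\mathbb E\|G-G^{(q)}\|_F^2\le C(q^{-1}+T^{-1})N_x^2/T.\tag{6}$$
For $1\le c\le q$ define the blocks
$$L_{ic}=\ell_i^\top1\{\tau_i\ge s_c\},\qquad B_{jc}=\big(b_j(t_c)-b_j(t_{c-1})\big)^\top1\{\tau_j\ge s_c\},$$
and let $D$ be block diagonal with blocks $\bar\xi(t_c)-\bar\xi(t_{c-1})$. Telescope the running means. The terms at $t_0$ have a factor $\Lambda$ on one side, so
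$$PG^{(q)}P=P(LDL^\top+LB^\top+BL^\top)P.$$

*Step 3: The limit for fixed $q$.* By the law of large numbers, $L^\top PL/N_x$ converges to the Gram matrix of the functions $\mathcal P(\lambda1\{\tau\ge s_c\})$.

Given $F$ and the types, the rows of $B$ are independent and centered. Each block is $\sum_t\omega_{ct}F_t^\top\varepsilon_{tj}$ times an indicator, with deterministic $\omega_{ct}=O(1/T)$. Therefore $\mathbb E|B_{jc}|^4\le Cv_j^2/T^2$. By (4) and Chebyshev's inequality,
$$T\sum_t\omega_{ct}\omega_{c't}F_tF_t^\top\xrightarrow{p}1\{c=c'\}(s_{c-1}^{-1}-s_c^{-1})I_k.$$
Since $\max_jv_j/N_x=O(1/N_y)$, conditional variance bounds give
$$\frac T{N_x}B^\top B\xrightarrow{p}\bigoplus_c\bar v_c(s_{c-1}^{-1}-s_c^{-1})I_k,\qquad\frac{\sqrt T}{N_x}[\Lambda,L]^\top B\xrightarrow{p}0,$$
where $\bar v_c=\sigma_x^2+r\sigma_y^2\mathbb P(\tau\ge s_c)$. By (4) and the central limit theorem, the blocks of $\sqrt TD$ converge jointly to $U(s_c)-U(s_{c-1})$.

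Let $\mathcal A^{(q)}$ be $\mathcal A$ with the dates in its kernels rounded down and $v$ replaced by $\bar v_c$ on $[s_{c-1},s_c)$. This operator has the form in Lemma 2.2, with exactly the limiting Gram matrix and blocks just found. Hence the eigenvalues of $\sqrt TPG^{(q)}P/N_x$ converge jointly in law to those of $\mathcal A^{(q)}$.

*Step 4: Removing the grid.* Since $U$ is continuous and $v$ is monotone, $\|\mathcal A^{(q)}-\mathcal A\|_F\to0$ almost surely. Together with (6) and Weyl's inequality, this proves the convergence.

If $\sigma_x>0$, the range of $\mathcal J$ contains $\lambda^\top\phi(\tau)$ for every smooth $\phi$ with $\phi(\tau_0)=0$. Under Assumption 2, $\mathcal{PJ}$ therefore has infinite rank. Compress $\mathcal A$ to any $d$ pairs of singular vectors of $\mathcal{PJ}$ with nonzero singular values. The result is a nonsingular $2d\times2d$ matrix with a zero $d\times d$ diagonal block, so it has $d$ eigenvalues of each sign. This proves the last claim.

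For Proposition 1, put $\varphi=\mathcal P(\lambda1\{\tau=1\})$, so that $\|\varphi\|^2=\bar m$. Then $\mathcal{PKP}=U(1)\,\varphi\otimes\varphi$ and $\mathcal{PJ}=\varphi\otimes(\sqrt{\bar v}/s)$. Thus $\mathcal A$ has the same nonzero eigenvalues as
$$\sqrt{1/\tau_0-1}\begin{pmatrix}\sqrt\kappa\,\bar m\zeta&\sqrt{\bar m\bar v}\\ \sqrt{\bar m\bar v}&0\end{pmatrix}.\qquad∎$$

### A.3 Proof of Theorem 2 and Corollary 1

We use the following theorem of Fukushima and Nakao (1977); see also equations (9) and (11) of Dumaz and Labbé (2020). Let $b$ be a standard Brownian motion. Let $Z_l$ be the negative index of the form
$$\int_0^l\phi'^2+\sqrt\beta\int_0^l\phi^2\,db-\alpha\int_0^l\phi^2,\qquad\phi\in H_0^1[0,l],$$
where $\int\phi^2db$ means $-\int(\phi^2)'b$. Then
$$Z_l/l\to\Phi(\alpha,\beta)\quad\text{almost surely as }l\to\infty.\tag{7}$$
The cited statement has $\beta=1$. Brownian scaling gives all $\beta>0$, and the case $\beta=0$ is elementary.

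Put $H=\Lambda\Lambda^\top+G$. For a threshold sequence $x$ define
$$\nu_1=\frac{\sqrt{aV/T}}x,\qquad\nu_2=\Big(\frac a{\sqrt T\,x}\Big)^{2/3},\qquad\nu=\nu_1+\nu_2.$$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $1\ll\nu\ll N_y\wedge T$. If $\nu_2\ll\nu_1$, then $n_\pm(x;H)=\rho/x+o_p(\nu)$. If $k=1$, then $n_\pm(x;H)=\mathcal N(x)+o_p(\nu)$.*

*Proof.* Interpret $V(1)$ as a left limit. The function $aV(s)/(Tx^2\nu^2)$ is an affine function of $\mathbb P(\tau>s)$ with coefficients in $[0,1]$. It therefore suffices to work along a subsequence on which
$$\frac{\sqrt{aV(s)/T}}{sx\nu}\to f(s),\qquad\frac a{\sqrt T\,sx\nu^{3/2}}\to g(s)$$
uniformly, with $f$ and $g$ continuous. In the first case of the lemma, $g=0$.

Fix integers $K,q\ge1$. Cut $[\tau_0,1)$ into $p=\lceil(1-\tau_0)\nu/K\rceil$ windows $[s_w,s_w+h)$ of equal length. Then $h\nu\to K$, $h\to0$, and $Th,N_yh\to\infty$. Put
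$$t_w=\lceil Ts_w\rceil,\qquad s_{wc}=s_w+ch/q,\qquad I_{wc}=\{t:\lceil Ts_{w,c-1}\rceil<t\le\lceil Ts_{wc}\rceil\}.$$
Write $i\in w$ if $\tau_i$ lies in window $w$. Units with $\tau_i=1$ form one more group.

*Step 1: Separating the windows.* For $i\in w$ define
$$M'_{ij}=\ell_i^\top\big[\bar\xi(T_i\wedge T_j)-\bar\xi(t_w)\big]\ell_j\,1\{j\in w\},$$
$$S'_{ij}=\ell_i^\top\big[b_j(T_i\wedge T_j)-b_j(t_w\wedge T_j)\big].$$
Set the rows with $\tau_i=1$ to zero, and put $H'=M'+S'+S'^\top$.

Consider vectors $z$ with $\sum_iz_i\ell_i=0$ within each of the $p+1$ groups. For these, $z^\top\Lambda=0$ and $z^\top(S-S')=0$. Within a group, $(M-M')_{ij}$ has the form $\ell_i^\top A\ell_j$ with $A$ constant, which contributes zero to the quadratic form. If $j$ belongs to a later group than $i$, the entry is $\ell_i^\top\bar\xi(T_i)\ell_j$, and summing against $z_j$ over that group gives zero. Hence $z^\top Hz=z^\top H'z$, and
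$$|n_\pm(x;H)-n_\pm(x;H')|\le k(p+1).\tag{8}$$

*Step 2: Discretizing each window.* For $1\le c\le q$ define
$$L_{i,wc}=\frac{\ell_i^\top1\{s_{wc}\le\tau_i<s_w+h\}}{\sqrt{ah}},\qquad B_{j,wc}=\frac{\sqrt{ah}}{xt_w}\sum_{t\in I_{wc}}W_{tj}\varepsilon_{tj}F_t^\top,$$
and let $D$ be block diagonal with blocks
$$D_{wc}=\frac{ah}{xt_w}\sum_{t\in I_{wc}}\xi_t.$$
Put $H''=LDL^\top+LB^\top+BL^\top$.

For $t_w\le t'\le t$ we have the identity
$$\bar\zeta(t)-\bar\zeta(t_w)-\frac1{t_w}\sum_{t_w<s\le t'}\zeta_s=\Big(\frac1t-\frac1{t_w}\Big)\sum_{s\le t}\zeta_s+\frac1{t_w}\sum_{t'<s\le t}\zeta_s.$$
If $t-t_w\le Th+1$ and $t-t'\le Th/q+1$, its second moment is at most $C\,\mathbb E|\zeta_1|^2h/(qT)$ for large $T$.

Apart from the loadings, every nonzero entry of $M'-xLDL^\top$ and $S'-xLB^\top$ has this form, with $t=T_i\wedge T_j$ and $\zeta_s=\xi_s$ or $F_s\varepsilon_{sj}$. The expected number of pairs sharing a window is at most $CN_y^2h$. Therefore
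$$\mathbb E\|H'/x-H''\|_F^2\le\frac{C(a^2h^2+aVh)}{qTx^2}=\frac{C(\nu_2^3h^2+\nu_1^2h)}q\le\frac{CK^2\nu}q.\tag{9}$$

*Step 3: The Gram matrix.* Let $\Gamma$ and $\mathcal D$ be as in Lemma 2.2, with coordinates ordered by window. Put $\Theta_{cc'}=1-(c\vee c')/q$ and
$$\Gamma(s)=\big(\Theta\otimes m(s)\big)\oplus\frac{K^2f(s)^2}qI_{kq},\qquad\Gamma_0=\bigoplus_w\Gamma(s_w).$$
We claim that, for fixed $K$ and $q$,
$$\mathbb E\|\Gamma-\Gamma_0\|_F^2=o(p).\tag{10}$$

The matrix $L^\top L$ vanishes between different windows. Its $(wc,wc')$ block has mean $\Theta_{cc'}m(s_w)+o(1)$ and variance $O(1/(N_yh))$, uniformly in $w$. If $V=0$, then $B=0$ and $f=0$, so (10) follows.

Suppose $V>0$. Given $F$ and the types, the rows of $B$ are independent and centered. Moreover,
$$\mathbb E\big[|B_{j,wc}|^4\mid\text{types}\big]=O(v_j^2/V^2),\qquad\max_jv_j/V=O(1/N_y).$$
Hence each block of $L^\top B$ has second moment $O(1/N_y)$. The same holds for the deviation of each block of $B^\top B$ from its conditional mean. These terms contribute $O(p^2/N_y)=o(p)$ in total.

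The sets $I_{wc}$ are disjoint, so the conditional mean of $B^\top B$ is block diagonal, with blocks
$$\frac{ah}{x^2t_w^2}\sum_{t\in I_{wc}}\hat V_tF_tF_t^\top,\qquad\hat V_t=\sum_jv_jW_{tj}\le V.$$
Here $\hat V_t$ is independent of $F$, and $\mathbb E(\hat V_t-V(s_w))^2=o(V^2)$ uniformly. Also $|I_{wc}|\sim Th/q\to\infty$. So each block differs from $K^2f(s_w)^2I_k/q$ by $o(1)$ in mean square, uniformly. This proves (10).

The inequality of Powers and Størmer (1970) states that $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_F^2$ is at most the trace norm of $\Gamma-\Gamma_0$. That norm is at most $\sqrt{2kpq}\,\|\Gamma-\Gamma_0\|_F=o_p(p)$.

The squared Frobenius norms of $\mathcal D$, $\Gamma^{1/2}$ and $\Gamma_0^{1/2}$ are $O_p(p)$. The $3i$-th singular value of a product of three matrices is at most $i^{-3/2}$ times the product of their Frobenius norms. It follows that
$$\Gamma^{1/2}\mathcal D\Gamma^{1/2}-\Gamma_0^{1/2}\mathcal D\Gamma_0^{1/2}=(\Gamma^{1/2}-\Gamma_0^{1/2})\mathcal D\Gamma^{1/2}+\Gamma_0^{1/2}\mathcal D(\Gamma^{1/2}-\Gamma_0^{1/2})$$
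has only $o_p(p)$ singular values above any fixed $\epsilon$. Finally,
$$\Gamma_0^{1/2}\mathcal D\Gamma_0^{1/2}=\bigoplus_wH_w,$$
where the blocks $H_w$ are independent and of size $2kq$.

*Step 4: The limit of one block.* On $L^2([0,1];\mathbb R^k)^2$ define $\mathcal B_s=\begin{pmatrix}\mathcal K_s&\mathcal J_s\\ \mathcal J_s^*&0\end{pmatrix}$ by the kernels
$$\mathcal K_s(u,u')=K^{3/2}g(s)\,m(s)^{1/2}\mathbb B(u\wedge u')m(s)^{1/2},$$
$$\mathcal J_s(u,u')=Kf(s)\,m(s)^{1/2}1\{u'\le u\}.$$
Obtain $\mathcal B_s^{(q)}$ by rounding both arguments of $\mathcal K_s$, and the first argument of $\mathcal J_s$, down to multiples of $1/q$. Then
$$\mathbb E\|\mathcal B_s-\mathcal B_s^{(q)}\|_F^2\le CK^3/q.\tag{11}$$

The operator $\mathcal B_s^{(q)}$ has the form in Lemma 2.2, with Gram matrix $\Gamma(s)$ and diagonal blocks $K^{3/2}g(s)[\mathbb B(c/q)-\mathbb B((c-1)/q)]$. If $s_w\to s$, the central limit theorem shows that $(D_{wc})_c$ converges in law to these blocks. Hence the eigenvalues of $H_w$ converge in law to those of $\mathcal B_s^{(q)}$.

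*Step 5: Counting in one block.* Taking a Schur complement shows that $n_\pm(y;\mathcal B_s)$ is the positive index of $\pm\mathcal K_s+\mathcal J_s\mathcal J_s^*/y-y$. Evaluate this form at $-\phi'$, where $\phi\in H^1$ and $\phi(1)=0$, and divide by $-y$. The count becomes the negative index of
$$\int_0^1|\phi'|^2\mp\frac{K^{3/2}g}y\int_0^1\phi^\top m^{1/2}\,d\mathbb B\,m^{1/2}\phi-\frac{K^2f^2}{y^2}\int_0^1\phi^\top m\phi,$$
with $f,g,m$ evaluated at $s$. Define
$$\Phi_s(y)=\frac{f\operatorname{tr}(m^{1/2})}{\pi y}\ \text{ if }g=0,\qquad\Phi_s(y)=\Phi\Big(\frac{f^2m}{y^2},\frac{\kappa g^2m^2}{y^2}\Big)\ \text{ if }k=1.$$
We claim that
$$|\mathbb En_\pm(y;\mathcal B_s)-K\Phi_s(y)|\le k.\tag{12}$$

If $g=0$, diagonalize $m$. The eigenvalues of $-d^2/du^2$ with these boundary conditions are $\pi^2(i-\frac12)^2$, $i\ge1$, which gives (12).

If $k=1$, use (7) with $\alpha=K^2f^2m/y^2$ and $\beta=K^3\kappa g^2m^2/y^2$. For integer $l$, requiring $\phi$ to vanish at the interior integers imposes $l-1$ constraints. Thus $Z_l$ exceeds a sum of $l$ independent copies of $Z_1$ by a number in $[0,l-1]$. The strong law gives
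$$\Phi(\alpha,\beta)-1\le\mathbb EZ_1\le\Phi(\alpha,\beta).$$
Freeing $\phi(0)$ raises the index by zero or one. Since $\Phi(\alpha,\beta)=K\Phi_s(y)$, (12) follows.

*Step 6: Summation.* Every sequence of windows has a subsequence along which $s_w$ converges, and $\Phi_s(y)$ is continuous. Step 4, (11), (12) and Lemma 2.1 therefore give, for $0<\epsilon<y$ and uniformly in $w$,
$$K\Phi_{s_w}(y+\epsilon)-d-o(1)\le\mathbb En_\pm(y;H_w)\le K\Phi_{s_w}(y-\epsilon)+d+o(1),$$
where $d=k+CK^3/(q\epsilon^2)$. The counts are independent and bounded by $2kq$, so their sum has variance $O(p)$.

Put $\bar\Phi(y)=\int_{\tau_0}^1\Phi_s(y)\,ds$, and recall that $K/\nu\sim h$. Combining the last display with (8), (9) and Step 3 gives, for $\epsilon<1/3$,
$$\bar\Phi(1+3\epsilon)-\Delta-o_p(1)\le\frac{n_\pm(x;H)}\nu\le\bar\Phi(1-3\epsilon)+\Delta+o_p(1),$$
where $\Delta\ge0$ and $\limsup\mathbb E\Delta\le C/K+CK^2/(q\epsilon^2)$.

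Choose $\epsilon$ small, then $K$ large, then $q$ large. This shows that $n_\pm(x;H)/\nu\to\bar\Phi(1)$ in probability. In the first case, $\rho/(x\nu)\to\bar\Phi(1)$. In the second, homogeneity of $\Phi$ gives $\mathcal N(x)/\nu\to\bar\Phi(1)$. ∎

*Proof of Theorem 2.* In part 1, $V/a$ is bounded below, so $\nu_2\le C\nu_1^{2/3}$. Apply Lemma 3 at $x=(1\pm\epsilon)\rho/j$, where $\nu\asymp j$. This gives $\mu_j^\pm(H)=(1+o_p(1))\rho/j$. Lemma 1 and Weyl's inequality complete the argument.

In part 2, $\Phi(\alpha,\beta)\asymp\sqrt\alpha+\beta^{1/3}$, so $\mathcal N(x)\asymp\nu$. By Lemma 1, with probability tending to one,
$$n_\pm((1+\epsilon)x;H)\le n_\pm(x)\le n_\pm((1-\epsilon)x;H).$$
Monotonicity and homogeneity give $\mathcal N(x)/y\le\mathcal N(yx)\le\mathcal N(x)$ for $y\ge1$. Apply Lemma 3 and let $\epsilon\to0$.

In part 3, $\eta=0$ and
$$\mathcal N(x)=c_0\Big(\frac{\kappa a^2}{Tx^2}\Big)^{1/3}\int_{\tau_0}^1\Big(\frac{m(s)}s\Big)^{2/3}ds.$$
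Apply part 2 at the solutions of $\mathcal N(x)=(1\pm\epsilon)j$. ∎

*Proof of Corollary 1.* The orders of $\rho$ and $\eta$ follow by substitution. For the count, apply Theorem 2.1 with $j\sim(1\pm\epsilon)\rho/x$. For the remaining claims, $\mu_k^+$ is of order $N_x$, and $\mu_{k+1}^+\le\|G+R\|=O_p(\rho)$. With complete data, $\mu_{k+1}^+\le\|\varepsilon\|^2/T=O_p(\eta)$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Here $\eta\asymp1+\gamma$, $\sum_i\gamma_i\asymp T(1+\gamma)$ and $\rho^2\asymp a(1+\gamma)$. Let $Z,G,R,H$ refer to the data without the weak factor.

Adding that factor changes $\tilde\Sigma$ by $\psi\psi^\top+\Delta$. The entry $\Delta_{ij}$ is an average of the conditionally i.i.d. centered terms
$$\psi_i\psi_j\big((F_t^0)^2-1\big)+F_t^0(\psi_iZ_{tj}+\psi_jZ_{ti}).$$
Thus $\mathbb E\|\Delta\|_F^2\le C(\theta^2/T+\theta(1+\gamma))=o(\theta^2)$. Together with Lemma 1, this gives, in operator norm,
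$$\tilde\Sigma=\Lambda\Lambda^\top+\psi\psi^\top+G+o_p(\theta).\tag{13}$$

Since $G_{ij}=0$ when both units are auxiliary, (5) gives $\|G\|=O_p(\rho)$. The random signs give $\mathbb E\|\Lambda^\top\psi\|^2\le C\gamma\theta$. As $\Lambda^\top\Lambda/a\to\mathbb E\lambda\lambda^\top$ in probability, the projection $P$ off the columns of $\Lambda$ satisfies
$$\|\psi-P\psi\|^2=O_p(\theta/N_y).\tag{14}$$
Because $\theta=O(a)$, the smallest nonzero eigenvalue of $\Lambda\Lambda^\top+\psi\psi^\top$ exceeds a constant times $\theta$ with probability tending to one.

For part 1, the complete data matrix divided by $\sqrt T$ is a signal of rank $k+1$ plus errors of norm $O_p(\sqrt\eta)=o_p(\sqrt\theta)$. The smallest nonzero singular value of the signal is at least of order $\sqrt\theta$. Wedin's perturbation theorem gives recovery.

For part 2, $\|G\|=o_p(\theta)$, so the Davis–Kahan theorem applies to (13).

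For part 3, put $z=P\psi/\sqrt\theta$. The signs are independent of $G$, so (5) gives
$$\mathbb E\|G\psi\|^2=\sum_j\psi_j^2\sum_i\mathbb EG_{ij}^2\le C\theta(1+\gamma)^2.$$
With (14), this yields $\|Gz\|=O_p(1+\gamma+\rho/\sqrt{N_y})=o_p(\theta)$. Equations (13) and (14) then imply
$$\|\tilde\Sigma z-\theta z\|=o_p(\theta).$$
For any $\epsilon'>0$, all but a fraction $o_p(1)$ of $\|\psi\|^2$ therefore lies on eigenvectors with eigenvalues in $((1-\epsilon')\theta,(1+\epsilon')\theta)$.

By (13), $\tilde\Sigma-H$ is a rank-one matrix plus $o_p(\theta)$. Also $1\ll\rho/\theta=O(\sqrt T)$. Lemma 3 thus gives $n_+(y\theta)=(1+o_p(1))\rho/(y\theta)$ for each fixed $y>0$. For small $\epsilon'$, the eigenvalues in the interval above have positions strictly between $(1-\epsilon)\rho/\theta$ and $(1+\epsilon)\rho/\theta$, with probability tending to one. This proves part 3.

Corollary 2 follows by substitution. In case 1, $\rho\asymp\sqrt T$ and $\theta\asymp\theta_x+\theta_y$. In case 2, $\gamma=O(1)$, $a\asymp\theta\asymp\theta_x$ and $\rho\asymp\sqrt{\theta_x}$. In case 3, $\theta/\rho\le C\theta_y/\sqrt T\to0$. ∎

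### A.5 Proof of Proposition 2

Decompose $\hat\Sigma$ as in (1). Its error part consists of finitely many blocks of norm at most $C\|\varepsilon\|^2/T=O_p(\eta)$. Writing $c(j)$ for the group of $j$, we have $G=LDL^\top+LB^\top+BL^\top$ with
$$L_{ic}=\ell_i1\{i\in c\},\qquad D_{cd}=\sum_t\omega_t^{cd}\xi_t,\qquad B_{jc}=\sum_t\omega_t^{c,c(j)}F_t\varepsilon_{tj}.$$
As in Section A.2, $\|G\|=O_p(N_x/\sqrt T)$, and it suffices to study $PGP$.

Replace every weight vector by $\omega^{11}$. This changes $G$ by $O_p(\delta_TN_x/\sqrt T)$ in Frobenius norm and makes $PGP$ zero. The first claim follows.

For the second claim, symmetry and the triangle inequality give groups $c,d,e$ with $\sqrt T\|\omega^{ce}-\omega^{de}\|\ge\delta_T/2$. Put
$$u=\frac{L_c}{\|L_c\|^2}-\frac{L_d}{\|L_d\|^2},$$
and let $z$ be the projection of $B_c-B_d$ off the columns of $L$. Then $u$, $z$ and $\Lambda$ are mutually orthogonal, and
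$$z^\top Gz=0,\qquad u^\top Gz=\|z\|^2,\qquad\|u\|\asymp N_x^{-1/2}.$$

The moment calculation in Step 3 of Section A.2 gives
$$\|z\|^2=\sum_jv_j\|\omega^{c,c(j)}-\omega^{d,c(j)}\|^2+o_p(N_x/T).$$
Since the loadings are bounded, $\sum_{j\in e}v_j\asymp N_x$. Thus $\|z\|^2$ exceeds a constant times $N_x/T$ with probability tending to one.

The compression of $\sqrt TG/N_x$ to the span of $u$ and $z$ therefore has norm $O_p(1)$ and, with probability tending to one, determinant below a negative constant. Its eigenvalues have opposite signs and are bounded away from zero in probability. Interlacing completes the proof. ∎
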